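# A Counterexample and Short Corrected Convergence Proofs for a Nonmonotone Filter Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Jin (2013) asserts that every infinite sequence generated by his nonmonotone filter trust region method has a KKT cluster point. We show that this is false as stated: on a polynomial problem in two variables, the method alternates forever between two non-KKT points. We then give short proofs of two corrected theorems under the original smoothness, boundedness, rank, and step assumptions. For the unchanged method, the conclusion holds if the constraint violation tends to zero along the iterations that fail the objective part of the filter test. If the filter test is replaced by a funnel test, the conclusion holds with no extra hypothesis, and the method is well defined without a restoration phase.

## 1. Introduction

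The subject of this paper is the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

with twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$.

Filter methods, due to Fletcher and Leyffer [1], judge a trial point by its objective value and its constraint violation separately. Fletcher, Leyffer, and Toint [2] proved global convergence of a trust region version. Nonmonotone acceptance rules go back to Grippo et al. [3], and M. Ulbrich and S. Ulbrich [4] used them to treat (1) without a penalty function. Su and Pu [5] proposed a nonmonotone filter without a restoration phase, and Jin [6] relaxed their acceptance rules. Theorem 13 of [6] claims that every infinite sequence generated by his algorithm satisfies

$$\liminf_{k\to\infty}\,\bigl(\|c(x_k)\|+\|\hat g(x_k)\|\bigr)=0, \tag{2}$$

where $\hat g$ is the reduced gradient.

We set out to simplify the proof of this theorem. No proof of it can be given, because it is false. Our results are listed below. All use the assumptions of [6], recalled in Sections 2.2 and 4.

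- (i) The algorithm of [6] can cycle between two non-KKT points, even with the parameters and Hessian update of its own experiments (Theorem 10).
- (ii) For the unchanged algorithm, an infinite sequence satisfies (2) if the violation tends to zero along the iterations that fail the objective test (Theorem 7). This covers affine constraints, and runs with finitely many $h$-type iterations.
- (iii) If the filter test is replaced by a funnel test, every inner loop is finite and every infinite sequence satisfies (2), with no extra hypothesis (Theorem 9).
- (iv) Both convergence proofs use one local lemma and end by taking an upper limit. They need neither the induction over weighted averages nor the summability arguments of [6], and they use none of its lemmas.

Two ingredients are borrowed. The use of a whole interval of acceptable radii, together with a radius reset, comes from [2]. The funnel, a nonincreasing bound on the violation, is taken from Gould and Toint [7, 8]. The work closest to (iii) is that of Kiessling, Leyffer, and Vanaret [9], who also reduce the funnel when a switching condition fails, but use a restoration phase. We know of no earlier counterexample to [6], and we make no claim about the algorithm of [5].

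Section 2 fixes the steps and tests, and Section 3 states the two algorithms. Section 4 proves convergence. Section 5 contains the counterexample, which can be read directly after Section 3.

## 2. Preliminaries

Norms are Euclidean. Put $g=\nabla f$, $A=\nabla c\in\mathbb R^{n\times m}$, and $h=\|c\|^2$. Let the columns of $W(x)$ be a basis of the null space of $A(x)^T$, and put $\hat g=W^Tg$. The KKT conditions are $c=0$ and $\hat g=0$. A subscript $k$ on these functions, or on $f$ and $c$, means evaluation at $x_k$.

### 2.1. Cauchy Decrease

We use the following form of Powell's estimate [10].

**Lemma 1.** *Let $\psi$ be a quadratic in one variable with $\psi'(0)\le-\mu\le0$ and $\psi''\le\nu$, where $\nu>0$. Then*
$$\psi(0)-\min_{0\le s\le\Delta}\psi(s)\ge\frac\mu2\min\Bigl\{\Delta,\frac\mu\nu\Bigr\}.$$

*Proof.* At $s=\min\{\Delta,\mu/\nu\}$ we have $\psi(s)-\psi(0)\le-\mu s+\nu s^2/2\le-\mu s/2$. ∎

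### 2.2. The Composite Step

Let $q_k(d)=g_k^Td+\frac12d^TH_kd$, with $H_k$ symmetric. For a radius $\Delta$, the trial step is $d_k=d_k^n+d_k^t$, where the components come from

$$\min\ \tfrac12\|c_k+A_k^Td^n\|^2\quad\text{s.t.}\quad\|d^n\|\le\Delta, \tag{3}$$

$$\min\ q_k(d_k^n+d^t)\quad\text{s.t.}\quad A_k^Td^t=0,\ \ \|d^t\|\le\Delta. \tag{4}$$

As in [6, Sections 2.1–2.2 and Lemma 6], $d_k^n$ lies in the range of $A_k$, and each component is feasible for its subproblem and achieves a fixed fraction of the Cauchy decrease. The Cauchy directions are $-A_kc_k$ and $-W_kz_k$, where $z_k=W_k^T(g_k+H_kd_k^n)$. Exact solutions qualify if the one of least norm is taken in (3).

The reductions associated with a trial step are

$$\operatorname{ared}_k^f=f_k-f(x_k+d_k),\qquad \operatorname{pred}_k^f=-q_k(d_k),$$
$$\operatorname{pred}_k^c=h_k-\|c_k+A_k^Td_k\|^2,\qquad p_k=\|c_k\|-\|c_k+A_k^Td_k\|.$$

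Since $A_k^Td_k=A_k^Td_k^n$ and $d_k^n$ does not increase the objective of (3),

$$0\le p_k\le\|c_k\|,\qquad \|c_k\|p_k\le\operatorname{pred}_k^c\le\min\{2\|c_k\|p_k,\ h_k\}. \tag{5}$$

### 2.3. The Acceptance Tests

Fix an integer $M\ge1$ and $\lambda\in(0,1]$, and let $m(k)=\min\{k+1,M\}$. The nonmonotone reference value is

$$R_k=\max\Bigl\{f_k,\ \sum_{r=0}^{m(k)-1}\lambda_{kr}f_{k-r}\Bigr\},\qquad\lambda_{kr}\ge\lambda,\quad\sum_r\lambda_{kr}=1.$$

The algorithm of [6] stores certain past values of $h$. Let $\Theta_k$ be the largest of the last $M$ values stored, or of all of them if there are fewer. With $0<\gamma<\beta<1$, $\rho\in(0,1)$, $\eta\in(0,1]$, and $\xi_0>0$, the tests are

$$h(x_k+d_k)\le\beta\Theta_k, \tag{H}$$
$$f(x_k+d_k)\le R_k-\gamma h(x_k+d_k), \tag{F}$$
$$\operatorname{pred}_k^f\ge\eta\operatorname{pred}_k^c, \tag{S}$$
$$R_k-f(x_k+d_k)\ge\rho\min\{\operatorname{pred}_k^f,\ \operatorname{pred}_k^c+\xi_0\}. \tag{D}$$

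The filter test (20) of [6] is "(H) or (F)". The switching condition (S) is written there as a quotient. Since $R_k\ge f_k$, test (D) holds whenever $\operatorname{ared}_k^f\ge\rho\operatorname{pred}_k^f$.

## 3. Description of the Algorithms

**Algorithm 2** (Jin [6]).

*Step 0.* Choose $x_0$, $H_0$, $0<\gamma_0<\gamma_1<1<\gamma_2$, and $\Delta=\Delta_{\rm init}\ge\Delta_{\min}>0$. Store $h_0$ and set $k=0$.

*Step 1.* Stop if $c_k=0$ and $\hat g_k=0$.

*Step 2.* Compute $d_k$ for the radius $\Delta$.

*Step 3.* If both (H) and (F) fail, go to Step 5.

*Step 4.* If (S) holds and (D) fails, go to Step 5. Otherwise go to Step 6.

*Step 5.* Replace $\Delta$ by a number in $[\gamma_0\Delta,\gamma_1\Delta]$ and return to Step 2.

*Step 6.* Set $x_{k+1}=x_k+d_k$ and $\Delta_k=\Delta$. If (H) holds (an $h$-type iteration), store $h_{k+1}$. Replace $\Delta$ by a number in $[\Delta,\gamma_2\Delta]$, raised to $\Delta_{\min}$ if it is smaller. Choose $H_{k+1}$, increase $k$, and return to Step 1.

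The wording of [6] can also be read as storing $h_{k+1}$ after every accepted step. Everything below holds under both readings.

**Algorithm 3** (funnel version). Choose $\omega_0>0$ with $\omega_0\ge\|c_0\|$. Run Algorithm 2 with the following changes.

*Step 3′* (replacing Step 3). Go to Step 5 unless
$$\|c(x_k+d_k)\|\le\omega_k-\rho p_k. \tag{6}$$

*Step 6′* (replacing the storage rule). Set $\omega_{k+1}=\omega_k$ if (S) holds, and $\omega_{k+1}=\omega_k-\rho p_k$ otherwise.

By (5), (6), and induction, $\|c_k\|\le\omega_k$ and $0<(1-\rho)\omega_k\le\omega_{k+1}\le\omega_k$.

**Remark 4.** Let $0<r\le\Delta_{\min}$, and suppose that at iteration $k$ every trial step with radius in $[\gamma_0r,r]$ would be accepted. Then the inner loop is finite and $\Delta_k\ge\gamma_0r$. Indeed, the trial radii start at or above $r$ and decrease geometrically, and the first one not exceeding $r$ lies in $[\gamma_0r,r]$.

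## 4. Global Convergence of the Algorithms

Throughout this section the steps are as in Section 2.2, and the assumptions are those of [6].

- (A1) $f$ and $c$ are twice continuously differentiable on an open set containing a compact set $X$.
- (A2) $X$ contains all points sampled by the algorithm.
- (A3) $\{H_k\}$ is bounded.
- (A4) $A$, $(A^TA)^{-1}$, $W$, and $(W^TW)^{-1}$ are bounded on $X$.

Under these assumptions, (2) yields a KKT cluster point. This is because the projected gradient $W(W^TW)^{-1}\hat g=(I-A(A^TA)^{-1}A^T)g$ is continuous on $X$.

**Lemma 5.** *There are constants $a,\Delta_*\in(0,1]$ and $C\ge1$ such that every trial step satisfies*

$$p_k\ge a\min\{\|c_k\|,\Delta\},\qquad q_k(d_k^n)-q_k(d_k)\ge a\|z_k\|\min\{\|z_k\|,\Delta\}, \tag{7}$$
$$\|z_k-\hat g_k\|\le C\|c_k\|,\qquad|q_k(d_k^n)|\le C\|c_k\|, \tag{8}$$

*and, if $\Delta\le\Delta_*$,*

$$|\operatorname{ared}_k^f-\operatorname{pred}_k^f|\le C\Delta^2,\qquad\|c(x_k+d_k)\|\le\|c_k\|-p_k+C\Delta^2. \tag{9}$$

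*Proof.* Along the unit Cauchy directions, the objectives of (3) and (4) have bounded curvature and initial slopes

$$-\|A_kc_k\|\le-\frac{\|c_k\|}{\|(A_k^TA_k)^{-1}\|^{1/2}},\qquad-\frac{\|z_k\|^2}{\|W_kz_k\|}\le-\frac{\|z_k\|}{\|W_k\|}.$$

Lemma 1 and $\operatorname{pred}_k^c\le2\|c_k\|p_k$ give (7), whose two inequalities are trivial when $c_k=0$ and $z_k=0$, respectively.

Next, $d_k^n=A_k(A_k^TA_k)^{-1}A_k^Td_k^n$ and $\|A_k^Td_k^n\|\le2\|c_k\|$. Thus $\|d_k^n\|=O(\|c_k\|)$, and (8) follows because $c_k$, $g_k$, $H_k$, and $W_k$ are bounded.

Finally, take $\Delta_*$ so small that the closed $2\Delta_*$-neighborhood of $X$ lies in the open set of (A1). As $\|d_k\|\le2\Delta$, Taylor's theorem gives (9). ∎

**Lemma 6.** *For each $\varepsilon>0$ there are $b,K>0$ and $0<\delta\le\min\{\Delta_*,\Delta_{\min}\}$ with the following property. If $\|\hat g_k\|\ge\varepsilon$ and $K\|c_k\|\le\min\{\Delta,1\}$, then*

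- *(a) $\operatorname{pred}_k^f\ge b\min\{\Delta,1\}$, and (S) holds;*
- *(b) if also $\Delta\le\delta$, then (D) and (F) hold.*

*Proof.* Put $t=\min\{\Delta,1\}$, $b=\frac{a\varepsilon}4\min\{\frac\varepsilon2,1\}$, and $K=\max\{1,2C/\varepsilon,C/b\}$. By (8), $\|z_k\|\ge\varepsilon/2$ and $|q_k(d_k^n)|\le bt$. Hence (7) gives $\operatorname{pred}_k^f\ge2bt-bt=bt$. Also $\eta\operatorname{pred}_k^c\le h_k\le t/K\le bt$. This proves (a).

Choose $\delta\le\min\{\Delta_*,\Delta_{\min}\}$ with $C\delta\le(1-\rho)b$ and $4\gamma C^2\delta\le\rho b$. For $\Delta\le\delta$, (9) gives $\|c(x_k+d_k)\|\le2C\Delta$ and

$$\operatorname{ared}_k^f\ge\operatorname{pred}_k^f-C\Delta^2\ge\rho\operatorname{pred}_k^f\ge\rho b\Delta\ge\gamma h(x_k+d_k).$$

This proves (b). ∎

Both theorems use two observations. First, by Step 4, an accepted step satisfying (S) and $\operatorname{pred}_k^f\ge s>0$ has

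$$f_{k+1}\le R_k-\rho\min\{s,\xi_0\}. \tag{10}$$

Second, for $k\ge M$ let $G_k=\max\{f_{k-M},\dots,f_k\}$. The definition of $R_k$ gives

$$R_{k-1}\le G_k,\qquad R_k\le\lambda f_k+(1-\lambda)G_k\le G_k. \tag{11}$$

For an infinite sequence, $G_k$ and $f_{k+1}$ have the same finite upper limit. Therefore

$$\text{no }s>0\text{ satisfies }f_{k+1}\le G_k-s\text{ for all large }k. \tag{12}$$

**Theorem 7.** *Assume (A1)–(A4), and let Algorithm 2 generate an infinite sequence. Let $\mathcal U$ be the set of iterations whose accepted step fails (F). If $\mathcal U$ is finite, or if $h_k\to0$ along $\mathcal U$, then (2) holds.*

*Proof.* Otherwise there is $\varepsilon>0$ with $\|c_k\|+\|\hat g_k\|\ge2\varepsilon$ for all $k$. Take $b,K,\delta$ from Lemma 6 and put

$$\tau=\min\{\varepsilon,\gamma_0\delta/K\},\qquad\sigma=\min\{\rho b\gamma_0\delta,\ \rho\xi_0,\ \gamma\tau^2\}.$$

If $\|c_k\|\le\tau$, Lemma 6 applies to every radius $\Delta\ge\gamma_0\delta$. By part (b) and Remark 4, $\Delta_k\ge\gamma_0\delta$. Part (a) and (10) then show that

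$$\|c_k\|\le\tau\quad\Longrightarrow\quad f_{k+1}\le R_k-\sigma. \tag{13}$$

By hypothesis, (13) applies to every large index in $\mathcal U$.

Now let $k$ be large and $\|c_k\|>\tau$. Then $k\notin\mathcal U$, so $f_{k+1}\le R_k$. Moreover $f_k\le R_{k-1}-\sigma$. This follows from (13) if $k-1\in\mathcal U$, and from (F) and $h_k>\tau^2$ otherwise. By (11),

$$f_{k+1}\le\lambda(G_k-\sigma)+(1-\lambda)G_k=G_k-\lambda\sigma.$$

By (13) and (11), the same bound holds when $\|c_k\|\le\tau$. This contradicts (12). ∎

**Corollary 8.** *Assume (A1)–(A4). An infinite sequence generated by Algorithm 2 satisfies (2) if only finitely many iterations are of $h$-type, or if $\{h_k\}$ converges. The latter is always the case when $c$ is affine.*

*Proof.* Every iteration in $\mathcal U$ is of $h$-type, which settles the first case. Suppose $h_k\to h_*$ and $\mathcal U$ is infinite. Then infinitely many values are stored, so $\Theta_k\to h_*$. Test (H) along $\mathcal U$ gives $h_*\le\beta h_*$, so $h_*=0$ and Theorem 7 applies. For affine $c$ we have $h_{k+1}=h_k-\operatorname{pred}_k^c\le h_k$. ∎

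**Theorem 9.** *Assume (A1)–(A4). Every inner loop of Algorithm 3 is finite, and the algorithm either stops at a KKT point or generates an infinite sequence satisfying (2).*

*Proof.* Fix $\varepsilon>0$ and take $b,K,\delta$ from Lemma 6. Put $a'=(1-\rho)a$, and choose $\kappa>0$ with $C\kappa^2\le a'$ and $\kappa\sqrt{\omega_0}\le\min\{\delta,a'/C\}$. If $\Delta\le\kappa\sqrt{\omega_k}$, then (7) and $\|c_k\|\le\omega_k$ give

$$C\Delta^2\le a'\min\{\omega_k,\Delta\}\le\omega_k-\|c_k\|+(1-\rho)p_k.$$

By (9), every such radius passes (6). Now put $\tau=\min\{\varepsilon,(\gamma_0\kappa/K)^2\}$, and consider an iterate with $\|c_k\|+\|\hat g_k\|\ge2\varepsilon$.

*Case 1* ($\|c_k\|\le\tau$). Here $\|\hat g_k\|\ge\varepsilon$ and
$$K\|c_k\|\le\gamma_0\kappa\sqrt{\|c_k\|}\le\gamma_0\kappa\sqrt{\omega_k}\le1.$$
Lemma 6(b) and Remark 4, with $r=\kappa\sqrt{\omega_k}$, give $\Delta_k\ge\gamma_0\kappa\sqrt{\omega_k}$. By Lemma 6(a), the accepted step satisfies (S) and $\operatorname{pred}_k^f\ge b\gamma_0\kappa\sqrt{\omega_k}$.

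*Case 2* ($\|c_k\|>\tau$). Let $r=\min\{\tau,\kappa\sqrt\tau,\eta a'\tau/C\}$, so that $r\le\kappa\sqrt{\omega_k}\le\delta$. Any radius $\Delta\le r$ passes (6). If (S) holds for it, then (5) and (7) give
$$(1-\rho)\operatorname{pred}_k^f\ge\eta a'\tau\Delta\ge C\Delta^2,$$
and (D) follows from (9). By Remark 4, $\Delta_k\ge\gamma_0r$. The accepted step therefore has $p_k\ge a\gamma_0r$ and $\operatorname{pred}_k^c\ge\tau a\gamma_0r$.

Every non-KKT iterate falls under one of these cases for some $\varepsilon$, so every inner loop is finite.

Suppose that the sequence is infinite and (2) fails. Then one $\varepsilon$ serves for all $k$. An accepted step that fails (S) belongs to Case 2, and so lowers $\omega_k$ by at least $\rho a\gamma_0r$. This can happen only finitely often. Hence, for all large $k$, (S) holds and $\omega_k$ is a positive constant. In both cases $\operatorname{pred}_k^f$ is then bounded below by a positive constant, and (10) and (11) contradict (12). ∎

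## 5. Counterexamples

The examples in this section are computed exactly. Write $x=(u,v)$ and $\varphi(u)=2u^2-u^3$, and consider

$$f(x)=\tfrac12(u-1)^2+\tfrac12(v-1)^2,\qquad c(x)=\tfrac12\bigl(v+\varphi(u)\bigr). \tag{14}$$

Here $A=\frac12(\varphi'(u),1)^T$, and we take $W=(1,-\varphi'(u))^T$. As $A^TA\ge\frac14$ and $W^TW\ge1$, (A1) and (A4) hold on every compact set.

We use $H_k=I=\nabla^2f$ and solve (3) and (4) exactly. The damped BFGS update in [6, Section 5], started from $H_0=I$, also gives $H_k=I$, because $g_{k+1}-g_k=x_{k+1}-x_k$.

**Theorem 10.** *Apply Algorithm 2 to (14) as just described, with $x_0=(0,0)$, $\Delta_{\rm init}\ge1$, and any admissible values of the other parameters. The iterates alternate between $P=(0,0)$ and $Q=(1,0)$. Assumptions (A1)–(A4) hold, but the lower limit in (2) equals $1$. Hence Theorem 13 of [6] is false.*

*Proof.* For any radius $\Delta\ge1$, direct calculation gives Table 1.

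**Table 1.** The two steps of the cycle.

| $x_k$ | $f_k$ | $c_k$ | $g_k$ | $A_k$ | $\hat g_k$ | $d_k^n$ | $d_k^t$ | $\operatorname{pred}_k^f$ | $\operatorname{pred}_k^c$ |
|---|---|---|---|---|---|---|---|---|---|
| $P$ | $1$ | $0$ | $(-1,-1)$ | $(0,\frac12)$ | $-1$ | $(0,0)$ | $(1,0)$ | $\frac12$ | $0$ |
| $Q$ | $\frac12$ | $\frac12$ | $(0,-1)$ | $(\frac12,\frac12)$ | $1$ | $(-\frac12,-\frac12)$ | $(-\frac12,\frac12)$ | $-\frac12$ | $\frac14$ |

At $P$ the trial point is $Q$. Test (F) holds because $f(Q)=\frac12<1-\frac\gamma4\le R_k-\gamma h(Q)$. Test (D) holds because $\operatorname{ared}_k^f=\operatorname{pred}_k^f>0$. The step is accepted.

At $Q$ the trial point is $P$. Test (H) holds because $h(P)=0$. Since (S) fails, Step 4 accepts the step.

No step is rejected, so the radius stays at least $1$ and the cycle repeats. The only sampled points are $P$ and $Q$, where $\|c\|+\|\hat g\|$ equals $1$ and $\frac32$. ∎

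The experiments in [6] use $\Delta_{\rm init}=1$ and $H_0=I$, so their settings are covered. In the cycle, every return from $Q$ lies in $\mathcal U$ and starts from $h_k=\frac14$. Thus the extra hypothesis of Theorem 7 cannot be dropped.

The proof in [6] breaks at relation (56) in Lemma 12. That relation is carried over from the case in which all late steps satisfy a descent inequality for $f$. But a step accepted through (H) can undo all the preceding descent.

**Remark 11.** The failure does not depend on landing exactly on the feasible set. If $\Delta_{\rm init}>1$, it occurs for every $x_0$ close enough to $Q$.

To see this, consider the iteration with inactive trust regions. Then $x_{k+1}$ is the projection of $(1,1)$ onto the line $v+\varphi(u_k)+\varphi'(u_k)(u-u_k)=0$. It is a smooth function of $u_k$ alone, and $u_{k+1}=T(u_k)$ with

$$T(u)=1-\frac{\varphi'(u)}{1+\varphi'(u)^2}\,\bigl(1+\varphi(u)+(1-u)\varphi'(u)\bigr).$$

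We have $T(0)=1$ and $T(1)=0$. Both factors in the product have zero derivative at $u=1$, so $T'(1)=0$. Writing $u_{2j}=1+s_j$, we get $u_{2j+1}=O(s_j^2)$ and $s_{j+1}=O(s_j^2)$. For $x_0$ near $Q$, the sequence therefore stays near the cycle and converges to it.

Taylor's formula for the cubic $\varphi$ gives
$$c_{k+1}=\tfrac12(u_{k+1}-u_k)^2(2-2u_k-u_{k+1}),$$
so $c_{2j+1}=-s_j+O(s_j^2)$. Hence $h_{2j+1}\le\beta h_{2j}$ and, for $j\ge1$, $h_{2j+1}\le\beta h_{2j-1}$. By induction, the latest value stored before iteration $2j$ is $h_{2j}$ or $h_{2j-1}$, so that iteration passes (H). The other inequalities used in Theorem 10, and $\|d_k\|<\Delta_{\rm init}$, are strict on the cycle and persist near it. Algorithm 2 thus accepts all these steps, and its only cluster points are $P$ and $Q$.

**Remark 12.** The inner loop of Algorithm 2 can also be infinite, contrary to [6, Lemma 8]. Take $f=u$, $c=u-1$, $x_0=(0,0)$, $H_0=I$, and $\Delta_{\rm init}<1-\sqrt\beta$, with exact steps. Every trial point is $(\Delta,0)$. It fails (H) because $(1-\Delta)^2>\beta$, and it fails (F) because $f$ increases. This is why Algorithm 3 replaces the filter test instead of adding a safeguard to it.
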